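# Optimal Generalization Bounds of Stochastic Mirror Descent for Quadratically-Bounded Losses on Unbounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Ene and Nguyen (2023) gave high probability generalization bounds for stochastic mirror descent (SMD) with quadratically bounded losses. Their heavy-tailed bound needs eight moments of IID data, and they left the realizable case with unbounded data open. We determine the minimax excess risk, up to absolute constants, for every tail of the data, noise level, mixing time and small failure probability. It is attained by SMD that skips the largest samples. For unmodified SMD, when the squared size of a sample has $q>1$ moments, we obtain the IID rate $\sqrt{\log(1/\delta)/T}+T^{-1+1/q}\delta^{-1/q}$. The first term disappears in the realizable case, and no constant step size does better. The earlier rate required $q\ge4$ and had $T^{-3/4}$ in the second term. Our main tool is a Bernstein-type inequality for functions that move with the iterates along a mixing process.

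## 1 Introduction

A basic test for a theory of generalization is the linear predictor produced by one pass of SMD on an unbounded domain. For bounded data two rates are familiar: $1/T$ when some predictor has almost no loss, and $1/\sqrt T$ otherwise. Unbounded data are harder. With a loss such as the squared loss, the gradient noise grows with the iterate, and one large sample can undo all earlier progress.

Telgarsky [19] introduced quadratically bounded losses to treat Lipschitz and smooth losses together, and Nguyen, Ene and Nguyen [14] sharpened his bounds. Write $Q=\max\{1,\|x\|_*^2,|y|^2\}$ for the size of a sample. The realizable and Markovian bounds of [14] assume $Q=1$. For IID data with $\mathbb E Q^q<\infty$ and $q\ge4$, their Theorem 10 gives the rate
$$T^{-1/2}\log(1/\delta)+T^{-3/4}\delta^{-1/q}.\tag{1}$$
They ask whether boundedness can be dropped in the realizable case. More generally, what rate does a given tail allow?

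We answer both questions. Let $\tau$ be the mixing time, with $\tau=1$ for IID data, and put $n=T/\tau$ and $s=\log(2/\delta)/n$. Let $\nu$ bound the optimal risk. As in [14], gains from small $\nu$ require a self-bounding loss.

− **Arbitrary tails.** Let $\varphi(u)$ be the upper $u$-quantile of $Q$. Let $u_\nu$ be the largest $u\le1$ with $\int_0^u\varphi\le\nu$. For comparators of bounded norm, the minimax rate is
$$\Gamma=\int_0^s\varphi+\Big(s\int_s^{\max\{s,u_\nu\}}\varphi^2\Big)^{1/2}.\tag{2}$$
SMD attains it by skipping samples with $Q>\varphi(s)$. In the realizable case, only the first term remains.

− **Polynomial tails.** For every $q>1$, unmodified SMD attains
$$\min\{1,\nu\}^{\frac{(q-2)_+}{2(q-1)}}\sqrt s+n^{-1+1/q}\delta^{-1/q},$$
and we give matching lower bounds. This improves the second term of (1) by a factor $T^{1/4-1/q}$. It needs four moments of the data for the $1/\sqrt T$ rate instead of eight, and it covers realizable and Markovian data.

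− **Sub-Gaussian tails.** For IID sub-Gaussian data, unmodified SMD is minimax optimal at every noise level. Theorem 7 of [14] asks that $Q^2$ be sub-Gaussian, which excludes Gaussian features.

### 1.1 Related Work

Rates that improve with the optimal risk go back to Srebro, Sridharan and Tewari [18], who obtained $1/T+\sqrt{\nu/T}$ for smooth losses and bounded data. Galli, Parletta and Paudice [8] prove high probability fast rates for SGD under interpolation, with an extension to sub-Gaussian noise at the optimum. They assume uniformly smooth sample losses, which for the squared loss means bounded features. To our knowledge, neither (2) nor the exponent $\frac{q-2}{2(q-1)}$ has appeared before.

For heavy tails, Eldowa and Paudice [5] bound the error of SMD by a sub-Gaussian term plus a lower order polynomial term. Their objective is Lipschitz and their noise moments are bounded uniformly in the iterate. Both conditions fail for unconstrained least squares. Polynomial dependence on $1/\delta$ is known to be necessary for SGD with general heavy-tailed oracles [6], and we show that it persists on realizable data. Discarding large gradients in mirror descent is an idea of [13].

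Dependent data were studied in [4, 1]. Recent bounds in expectation on compact domains give fast and slow regimes [7] and allow unbounded subgradients [3]. Concentration bounds are known for bounded subgradients [15], and for clipped methods under heavy tails and the Polyak–Łojasiewicz condition [17].

In technique, we follow [12, 14] in building an exponential supermartingale, and our stopping argument is a form of the coupling in [19]. The supermartingale is corrected using the Poisson equation [2, 3, 15], in the manner of perturbed test functions [10]. Bernstein inequalities for a fixed function of a mixing process are known [16]. Here the function moves with the iterate, and our corrector charges that motion to the variance. The minimax lower bound is a multi-scale version of a one-dimensional example of [18], combined with chains that repeat samples, as in [4, 17].

## 2 Preliminaries

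We keep the notation of [14] where possible.

**Domain and norms.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, possibly all of $\mathbb R^d$. The mirror map $\psi$ is differentiable and 1-strongly convex for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Its Bregman divergence is $\mathbf D_\psi(w;v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle$.

**Loss functions.** The loss is $\ell(y,\hat y)=\tilde\ell(\operatorname{sign}(y)\hat y)$ or $\tilde\ell(y-\hat y)$, with $\tilde\ell\ge0$ convex. We write $\ell'$ for any subgradient in $\hat y$. For $z=(x,y)$ let $\ell_z(w)=\ell(y,w^\top x)$.

**Assumption 1** (quadratic boundedness). $|\ell'(y,\hat y)|\le C_1+C_2(|y|+|\hat y|)$.

**Assumption 2** (self-boundedness). $\ell'(y,\hat y)^2\le2\rho\,\ell(y,\hat y)$.

Assumption 1 is always in force. Assumption 2 is optional, and we put $\rho=0$ when it is not made.

**Risk and data.** The samples $z_1,z_2,\dots$ generate the filtration $(\mathcal F_t)$, and $P_t^{t+k}$ is the law of $z_{t+k}$ given $\mathcal F_t$. We write $\ell_t=\ell_{z_t}$, $Q_t=Q(z_t)$, and $\pi f=\int f\,d\pi$. We always assume the following.

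**Assumption 3.** There are a law $\pi$ with $\pi Q<\infty$, an integer $\tau\ge1$ and $\epsilon\ge0$ such that, almost surely,
$$\mathrm{TV}(P_t^{t+k},\pi)\le\max\{2^{-\lfloor k/\tau\rfloor},\epsilon\}\qquad(t\ge0,\ k\ge1).$$

IID data satisfy this with $\tau=1$, $\epsilon=0$. A Markov chain with mixing time $\tau$, started from any state $z_0$, satisfies it with $\epsilon=0$ [11, Section 4.5]. It also follows, by the tower property, from the stationarity witness $(\pi,\tau,\epsilon)$ assumed in [14].

Define $\mathcal R(w)=\mathbb E_{z\sim\pi}\ell_z(w)$, $\mathcal R^*=\inf_{\mathcal X}\mathcal R$ and $\mathcal E(w)=\mathcal R(w)-\mathcal R^*$.

**Algorithm.** We call Algorithm 1 *plain SMD*. *Trimmed SMD at level $K$* is the same, except that $w_t=w_{t-1}$ whenever $Q_t>K$.

---
**Algorithm 1** Stochastic Mirror Descent

Given $w_0\in\mathcal X$ and $\eta>0$, repeat for $t=1,\dots,T$:

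$\quad g_t=\ell'(y_t,w_{t-1}^\top x_t)\,x_t$

$\quad w_t=\arg\min_{w\in\mathcal X}\{\eta\langle g_t,w\rangle+\mathbf D_\psi(w;w_{t-1})\}$

---

**Other notations.** Fix any comparator $w_{\rm ref}\in\mathcal X$ and $\delta\in(0,1/2]$. Put
$$D_t=\mathbf D_\psi(w_{\rm ref};w_t),\qquad L=\log\tfrac2\delta,\qquad n=T/\tau,\qquad s=L/n,\qquad c_0=10^{-4},$$
$$C_4=C_1+C_2(1+\|w_{\rm ref}\|),\qquad \Lambda_0=1+C_1+2C_2+\rho,\qquad C_{\rm ref}=\Lambda_0\big(D_0+(1+\|w_{\rm ref}\|)^2\big).$$
We assume $s\le1$. Under Assumption 2, the *noise level* is any $\nu\in[0,\infty]$ with $\mathcal R^*\le\nu C_{\rm ref}$. In particular, $\mathcal R^*\le\nu$ suffices. Without Assumption 2 we put $\nu=\infty$. We use $0\cdot\infty=0$ and $0^0=1$.

**Lemma 1.** *Every step that is not skipped satisfies*
$$D_{t+1}-D_t\le\eta\big(\ell_{t+1}(w_{\rm ref})-\ell_{t+1}(w_t)\big)+\tfrac{\eta^2}2\|g_{t+1}\|_*^2,\qquad\|w_{t+1}-w_t\|\le\eta\|g_{t+1}\|_*.$$

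The first inequality is standard [14, Lemma 2]. The second holds because strong convexity and the optimality of $w_{t+1}$ give $\|w_{t+1}-w_t\|^2\le\eta\langle g_{t+1},w_t-w_{t+1}\rangle$.

## 3 Generalization bounds of SMD for unbounded data

We first prove one bound with two free thresholds. We then choose the thresholds for each kind of tail.

### 3.1 General case

Let $K\ge1$ and $0\le\lambda\le K$, with $\lambda=0$ unless Assumption 2 holds. Define
$$v=\pi\big[Q^2\mathbf 1\{\lambda<Q\le K\}\big],\qquad b=\pi\big[Q\mathbf 1\{Q>K\}\big],\qquad S_K=\sum_{t=1}^TQ_t\mathbf 1\{Q_t>K\}.$$
Samples below $\lambda$ are controlled by self-boundedness, and those between $\lambda$ and $K$ by their second moment. Samples above $K$ are treated as arbitrary perturbations of total size $S_K$.

**Theorem 2.** *Let $r>0$, $\Omega\ge0$, and let $\Lambda>0$ satisfy $\Lambda\ge C_2+\rho+C_4/r$. Suppose that $r^2\ge16(D_0+\eta T\mathcal E(w_{\rm ref}))$ and*
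$$\eta T\Big[\Lambda\big((s+\epsilon)K+b+\sqrt{sv}+\Omega\big)+\frac{\sqrt{s\rho\lambda\mathcal R^*}}r\Big]\le c_0.\tag{3}$$
*Then, with probability at least $1-\delta-\Pr[S_K>T\Omega]$, plain SMD satisfies*
$$\frac\eta2\sum_{t=0}^{k-1}\mathcal E(w_t)+D_k\le\frac{r^2}4\qquad\text{for every }k\le T.\tag{4}$$
*Trimmed SMD at level $K$ satisfies (4) with probability at least $1-\delta$.*

The proof uses Lemma 13 (Appendix A), which handles the dependence between the iterate and the next sample.

*Proof.* Let $\mathcal B=\{w\in\mathcal X:\|w-w_{\rm ref}\|\le r\}$. It contains $w_0$. By Assumption 1, the subgradients of $\ell_z$ on $\mathcal B$ have dual norm at most $Q(C_4+C_2r)\le\Lambda Qr$. They are therefore bounded by
$$G_z(w)=\begin{cases}\Lambda Qr&\text{if }\lambda=0,\\ \min\{\Lambda Qr,\sqrt{2\rho Q\ell_z(w)}\}&\text{if }\lambda>0.\end{cases}$$
Under Assumption 2, $\sqrt{\ell(y,\cdot)}$ is $\sqrt{\rho/2}$-Lipschitz, as one sees by differentiating $\sqrt{\ell+\zeta}$ and letting $\zeta\downarrow0$. This and convexity give, for $w,w'\in\mathcal B$,
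$$\begin{aligned}|G_z(w)-G_z(w')|&\le\Lambda Q\|w-w'\|,\\ |\ell_z(w)-\ell_z(w')|&\le\max\{G_z(w),G_z(w')\}\,\|w-w'\|.\end{aligned}\tag{5}$$

Let $\sigma$ be the first $t\le T$ with $w_t\notin\mathcal B$, or $T+1$ if there is none. The point $\tilde w_t=w_{\min\{t,\sigma-1\}}$ lies in $\mathcal B$ and is $\mathcal F_t$-measurable. With $\theta=16\eta L/r^2$, define
$$\begin{aligned}h_t(z)&=\theta\,\mathbf 1\{Q\le K\}\big(\ell_z(w_{\rm ref})-\ell_z(\tilde w_t)\big),\\ a_t(z)&=\theta r\,\mathbf 1\{Q\le K\}\max\{G_z(w_{\rm ref}),G_z(\tilde w_t)\},\end{aligned}$$
and put $m_{t+1}=\|\tilde w_{t+1}-\tilde w_t\|/r$ and $\alpha=\theta r^2\Lambda K$. Since $\tau L=sT$, (3) gives $\tau\alpha\le16c_0\le1/600$. The remaining hypotheses of Lemma 13 follow from (5). Work on the event of that lemma. For plain SMD, assume also that $S_K\le T\Omega$, so that $\eta\Lambda S_K\le c_0$.

Fix $k\le\min\{\sigma,T\}$, and let $t<k$, so that $\tilde w_t=w_t$. If $Q_{t+1}\le K$, then $\|g_{t+1}\|_*\le a_t(z_{t+1})/(\theta r)$. Lemma 1 then gives
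$$m_{t+1}\le a_t(z_{t+1}),\qquad D_{t+1}-D_t\le\frac\eta\theta\big(h_t(z_{t+1})+\tau a_t(z_{t+1})^2\big).$$
In particular, the penalty $j_{t+1}$ of Lemma 13 is zero at these steps.

If $Q_{t+1}>K$, then $h_t(z_{t+1})=a_t(z_{t+1})=0$, and trimmed SMD does not move. Plain SMD satisfies
$$m_{t+1}\le\eta\Lambda Q_{t+1},\qquad D_{t+1}-D_t\le r^2\big(\eta\Lambda Q_{t+1}+\tfrac12(\eta\Lambda Q_{t+1})^2\big).$$
These steps contribute at most $c_0$ to $\sum j_{t+1}$ and at most $2c_0r^2$ to $D_k$. Summing over all steps and applying Lemma 13,
$$D_k\le D_0+2c_0r^2+\frac\eta\theta\Big(\sum_{t<k}\big(\pi h_t+80\tau\,\pi a_t^2\big)+L+c_0+3T\epsilon\alpha\Big).\tag{6}$$

We bound the terms using (3). First, $\frac\eta\theta(L+c_0+3T\epsilon\alpha)\le r^2/16+4c_0r^2$. Second, removing the indicator from $h_t$ costs at most $\theta\Lambda r^2b$, so
$$\frac\eta\theta\,\pi h_t\le\eta\big(\mathcal E(w_{\rm ref})-\mathcal E(w_t)\big)+\frac{c_0r^2}T.$$
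Third, splitting at $Q=\lambda$,
$$\begin{aligned}\frac{80\tau\eta}\theta\,\pi a_t^2&\le1280\,sT\eta^2\Big(2\rho\lambda\big(\mathcal E(w_t)+\mathcal E(w_{\rm ref})+2\mathcal R^*\big)+\Lambda^2r^2v\Big)\\&\le\frac\eta2\big(\mathcal E(w_t)+\mathcal E(w_{\rm ref})\big)+\frac{c_0r^2}T.\end{aligned}$$
Here we used $\rho\lambda\le\Lambda K$, $2560c_0\le\frac12$ and $6400c_0^2\le c_0$. Substituting in (6),
$$\frac\eta2\sum_{t<k}\mathcal E(w_t)+D_k\le D_0+\frac32\eta T\mathcal E(w_{\rm ref})+\frac{r^2}{16}+8c_0r^2\le\frac{r^2}4.$$
If $\sigma\le T$, taking $k=\sigma$ gives $\|w_\sigma-w_{\rm ref}\|^2\le2D_\sigma\le r^2/2$, a contradiction. Hence (4) holds for all $k\le T$. $\square$

We say that an algorithm *attains the rate* $\gamma$ if, with $\eta=c_0/(\Lambda_0T\gamma)$ and with probability at least $1-2\delta$,
$$\frac1T\sum_{t=0}^{T-1}\mathcal E(w_t)\le8\,\mathcal E(w_{\rm ref})+\frac8{c_0}C_{\rm ref}\,\gamma.\tag{7}$$
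By convexity, the same bound holds for the average iterate.

**Corollary 3.** *Let*
$$\gamma\ge(s+\epsilon)K+b+\sqrt{sv}+\sqrt{s\lambda\nu}+\Omega.\tag{8}$$
*Trimmed SMD at level $K$ attains the rate $\gamma$, and we may take $\Omega=0$. Plain SMD attains it if $\Pr[S_K>T\Omega]\le\delta$.*

*Proof.* Take $\Lambda=\Lambda_0$ and $r^2=16(C_{\rm ref}/\Lambda_0+\eta T\mathcal E(w_{\rm ref}))$. Then $C_4/r\le C_1+C_2$ and $\rho\mathcal R^*/r^2\le\Lambda_0^2\nu$, so Theorem 2 applies. Its case $k=T$ is (7). $\square$

*Remark 4.* The realizability condition of [14], $\mathcal R(w_{\rm ref})\le\rho D_0/T$, allows $\nu=1/T$. Their non-realizable condition is $\mathcal E(w_{\rm ref})\le D_0/\sqrt T$, and there we take $\nu=\infty$. In both cases the second term of (7) absorbs the first. For bounded data, $K=1$ and $\lambda\in\{0,1\}$ give plain SMD the rate $s+\epsilon+\sqrt{s\min\{1,\nu\}}$. This recovers the orders in $T$ and $\tau$ of their Theorems 3 and 13.

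**Remark on Theorem 3 in [14].** That theorem allows $\eta=1/(2\rho)$, whereas our step size decreases with $L$. Its proof uses the second inequality of their Lemma 1, which bounds a loss difference by the gradient bound at only one endpoint. For the squared loss at $x=1$, $y=0$, that inequality reads $w^2/2\le|w|$, which is false. We use (5) instead. At the larger step size, the stated conclusion itself fails.

**Proposition 5.** *For every integer $m\ge1$ and even $T\ge4m$, there is an IID squared loss instance with $Q=1$, $w_{\rm ref}=0$, $D_0=m/2$, $\mathcal R(w_{\rm ref})=D_0/T$ and $\ell_z(w_{\rm ref})\le1/2$, on which SGD with $\eta=1/2$ has $\frac1T\sum_{t<T}\mathcal R(w_t)\ge m^2/(16T)$ with probability at least $64^{-m}$.*

With $\delta=64^{-m}/3$, Theorem 3 of [14] would give $O(m^{3/2}/T)$ with probability $1-2\delta$. The proof of the proposition is in Appendix B.

From now on we assume $\epsilon=0$.

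### 3.2 Data with arbitrary tails

A *profile* is a nonincreasing integrable function $\varphi:(0,1]\to[1,\infty)$. We say that $\pi$ has profile $\varphi$ if $Q$ is stochastically dominated by $\varphi(u)$, for $u$ uniform on $(0,1]$. Put
$$\Phi(u)=\int_0^u\varphi,\qquad u_\nu=\max\{u\in[0,1]:\Phi(u)\le\nu\},\qquad p=\max\{s,u_\nu\}.$$
Then (2) reads $\Gamma=\Phi(s)+(s\int_s^p\varphi^2)^{1/2}$.

**Theorem 6.** *If $\pi$ has profile $\varphi$, then trimmed SMD at level $\varphi(s)$ attains the rate $4\Gamma$.*

*Proof.* Take $K=\varphi(s)$. Take $\lambda=0$ if $p=1$, and $\lambda=\varphi(p)$ otherwise. The functions $Q\mathbf 1\{Q>K\}$ and $\min\{Q,K\}^2\mathbf 1\{Q>\lambda\}$ are nondecreasing in $Q$. Hence
$$sK\le\Phi(s),\qquad b\le\Phi(s),\qquad v\le sK^2+\int_s^p\varphi^2.$$
If $p<1$, then $\nu\le\Phi(p)$, so $\lambda\nu\le K\Phi(s)+\int_s^p\varphi^2$. Each of the first four terms of (8) is thus at most $\Gamma$. $\square$

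### 3.3 IID data with sub-Gaussian tails

In the next two theorems, $\bar\nu=\min\{1,\nu/M\}$.

**Theorem 7.** *Suppose the data are IID, $\tau=1$, and $\pi e^{Q/M}\le2$. Then, for an absolute constant $C$, plain SMD attains the rate*
$$CM\Big(s\log\frac2s+\sqrt{s\bar\nu\log\frac2{\bar\nu}}\Big).$$
*This is always $O(M\sqrt{L/T})$.*

*Proof.* For $a\ge0$ we have $\pi[e^{Q/(2M)}\mathbf 1\{Q>a\}]\le2e^{-a/(2M)}$. Take $K=2M\log(2/s)$. Then $b\le2Ms$ and $\mathbb Ee^{S_K/(2M)}\le(1+s)^T\le e^L$. By Markov's inequality we may take $\Omega=4Ms$.

Since $a^2\le e^a$ for $a\ge0$, we also have $v\le8M^2e^{-\lambda/(2M)}$. If $\bar\nu=1$, take $\lambda=0$. Otherwise put $\nu'=\max\{\bar\nu,s\}$ and $\lambda=2M\log(2/\nu')\le K$. Then $v\le4M^2\nu'$ and $\lambda\nu\le2M^2\nu'\log(2/\nu')$. Corollary 3 gives the claim. $\square$

### 3.4 IID and Markovian data with polynomial tails

**Theorem 8.** *Let $q>1$ and $\kappa=\frac{(q-2)_+}{2(q-1)}$. Suppose $\pi Q^q\le M^q$.*

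*(a) Trimmed SMD at level $Ms^{-1/q}$ attains the rate $4M(\bar\nu^\kappa\sqrt s+s^{1-1/q})$.*

*(b) Suppose also that $\mathbb EQ_t^q\le M^q$ for all $t$. Then, for a constant $C_q$ depending only on $q$, plain SMD attains the rate*
$$M\big(2\bar\nu^\kappa\sqrt s+C_q\,n^{-1+1/q}\delta^{-1/q}\big).$$

*Remark 9.* Theorem 10 of [14] corresponds to $\tau=1$, $\bar\nu=1$ and $q\ge4$, where $q$ is twice their moment parameter. Whenever $\bar\nu\le s^{1-1/q}$, the first term in (a) and (b) is at most of the order of the second. So the realizable rate holds up to a noise level polynomially larger than $1/T$.

*Proof of Theorem 8.* Take $K=Mu^{-1/q}$, with $u=s$ in (a) and $u=1/n\le s$ in (b). Then $b\le M^qK^{1-q}=uK\le sK$. We choose $\lambda$ in three cases.

If $q\le2$, take $\lambda=0$. Then $v\le M^qK^{2-q}=uK^2$, so $\sqrt{sv}\le sK$.

If $q>2$ and $\bar\nu=1$, take $\lambda=0$ and use $v\le M^2$.

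If $q>2$ and $\bar\nu<1$, put $\nu'=\max\{\bar\nu,s^{1-1/q}\}$ and $\lambda=M(\nu')^{-1/(q-1)}\le K$. Then
$$v\le M^q\lambda^{2-q}=M^2(\nu')^{2\kappa},\qquad\lambda\nu\le M^2(\nu')^{2\kappa},\qquad(\nu')^\kappa\sqrt s\le\bar\nu^\kappa\sqrt s+s^{1-1/q}.$$

Since $Ms^{1-1/q}\le sK$, the right side of (8) is at most $4sK+2M\bar\nu^\kappa\sqrt s+\Omega$ in every case. This proves (a).

In (b), $sK=MLn^{-1+1/q}$ and $L\le q(2/\delta)^{1/q}$. By Lemma 14 and Markov's inequality, we may take $\Omega=O_q(Mn^{-1+1/q}\delta^{-1/q})$. $\square$

## 4 Lower bounds for IID and Markovian data

The *sticky chain* of $\pi$ starts from $z_1\sim\pi$. At each later step it independently draws a fresh sample from $\pi$ with probability $1/\tau$, and otherwise repeats the previous sample. It is stationary, and it is IID when $\tau=1$. It satisfies Assumption 3 because $(1-1/\tau)^k\le2^{-\lfloor k/\tau\rfloor}$.

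In this section $\mathcal X=\mathbb R$, $\psi(w)=w^2/2$, $w_0=0$ and $\delta\le10^{-3}$. Each instance has a risk minimizer in $[-2,2]$. With that minimizer as comparator, $C_{\rm ref}$ is bounded by an absolute constant.

**Theorem 10.** *There is a $(0,4)$-quadratically bounded, 8-self-bounding loss with the following property. For every $\varphi,\nu,\tau,T$ with $s\le1$, and every possibly randomized estimator $\hat w$ based on $T$ samples, some sticky chain with profile $\varphi$ and $\mathcal R^*\le\nu$ has*
$$\Pr\big[\mathcal E(\hat w)\ge\Gamma/720\big]>2\delta.$$

*Proof Sketch.* The estimator must recover an unknown sign. For the first term of $\Gamma$, the sign appears only in the largest samples, which may never be drawn. For the second term, it appears as a label bias proportional to $\varphi$. A loss with linear pieces at every scale turns a wrong sign into excess risk linear in that bias. The full proof is in Appendix B. $\square$

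**Corollary 11.** *Over this class of losses, the rates of Theorem 6, Theorem 7 (for $M\ge4$) and Theorem 8(a) (for $M\ge2$) are minimax optimal up to absolute constants.*

The extra term in Theorem 8(b) is the cost of using every sample.

**Theorem 12.** *Let $q>1$, $n\ge4$ and $\omega=\min\{1,n^{-1+1/q}\delta^{-1/q}\}$, and use the squared loss $\frac12(y-\hat y)^2$. For every $\eta>0$ there is a sticky chain with $\pi Q^q\le2$ and $\mathcal R^*\le(\delta/n)^{1-1/q}$ on which plain SMD has*
$$\Pr\Big[\frac1T\sum_{t<T}\mathcal E(w_t)\ge10^{-5}\omega\Big]>2\delta.$$
*If $\tau=1$, the instance can be chosen with $\mathcal R^*=0$.*

Together, Corollary 11 and Theorem 12 show that Theorem 8(b) gives the worst-case order of plain SMD with its best constant step size. This holds for fixed $q$ and $M\ge2$ whenever $n^{-1+1/q}\delta^{-1/q}\le1$. It covers all $\nu$ for IID data, and all $\nu\ge(\delta/n)^{1-1/q}$ for Markovian data. Both proofs are in Appendix B.

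## 5 Conclusion

We identified the minimax rate for quadratically bounded losses as a function of the tail, noise level, mixing time and confidence. This settles the question of [14] on realizable unbounded data. Under polynomial tails, we also found the exact cost of running SMD unmodified.

Our constants are not optimized, and the step size uses $\delta$, $\tau$, $\nu$ and a bound on the tail. Optimality is in the worst case over the loss class, for comparators of bounded norm. We do not address the other question of [14], on repeated passes over a finite training set.

## A Concentration Inequalities

We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Lemma 13.** *Suppose Assumption 3 holds with any $\epsilon\ge0$. Let $c=1/600$ and $0<\alpha\le c/\tau$. Let $h_t,a_t$ be $\mathcal F_t$-measurable random functions of $z$, and let $m_t\ge0$ be adapted. Suppose that, pointwise,*
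$$|h_t|\le a_t\le\alpha,\qquad|h_{t+1}-h_t|\le m_{t+1}(a_t+a_{t+1}),\qquad|a_{t+1}-a_t|\le\alpha m_{t+1}.$$
*Put $j_{t+1}=m_{t+1}\mathbf 1\{m_{t+1}>a_t(z_{t+1})\}$. With probability at least $1-\delta$, for all $k\le T$,*
$$\sum_{t<k}\big(h_t(z_{t+1})+\tau a_t(z_{t+1})^2\big)\le\sum_{t<k}\big(\pi h_t+80\tau\,\pi a_t^2+j_{t+1}\big)+3k\epsilon\alpha+L.$$

*Proof.* **Two operators.** Let $N\in\{0,1,\dots,\infty\}$ be the number of $k\ge1$ with $2^{-\lfloor k/\tau\rfloor}>\epsilon$. Let $p_k=\frac1{4\tau}(1-\frac1{4\tau})^{k-1}$. Define
$$U_tf=\sum_{k=1}^N(P_t^{t+k}-\pi)f,\qquad\mu_t=\sum_{k\ge1}p_kP_t^{t+k},\qquad\|f\|_t^2=\tfrac12(\mu_tf^2+\pi f^2).$$
For a bounded $\mathcal F_t$-measurable function $f$, the tower property gives
$$\begin{aligned}\mathbb E_tU_{t+1}f-U_tf&\le\pi f-\mathbb E_tf(z_{t+1})+2\epsilon\|f\|_\infty,\\ \mathbb E_t\mu_{t+1}f-\mu_tf&=\tfrac1{4\tau}\,\mathbb E_t\big[\mu_{t+1}f-f(z_{t+1})\big].\end{aligned}\tag{9}$$
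The $\epsilon$ term bounds $(P_t^{t+N+1}-\pi)f$, which is absent when $N=\infty$.

For any law $P$, Cauchy–Schwarz with respect to $|P-\pi|\le P+\pi$ gives $|(P-\pi)f|^2\le2\,\mathrm{TV}(P,\pi)(Pf^2+\pi f^2)$. Also $p_k\ge\frac1{4\tau}(3/4)^{\lfloor k/\tau\rfloor+1}$, so
$$\sum_{k\ge1}\frac{2\cdot2^{-\lfloor k/\tau\rfloor}}{p_k}\le\frac{32\tau^2}3\sum_{i\ge0}(2/3)^i=32\tau^2.$$
Put $J_t=60\tau U_t-80\tau^2\mu_t$. Cauchy–Schwarz over $k$, with weights $p_k$, now gives
$$|U_tf|\le8\tau\|f\|_t,\qquad|J_tf|\le(480+80\sqrt2)\tau^2\|f\|_t\le\frac\tau\alpha\|f\|_t.\tag{10}$$

**The corrector.** Let $H_t=U_th_t+J_t(a_t^2)$. Fix $t$, and write
$$X=a_t(z_{t+1})^2,\qquad Y=\|a_t\|_{t+1}^2,\qquad Z=\pi a_t^2\le2Y,\qquad W=X+Y,$$
$$\Delta_t=h_t(z_{t+1})-\pi h_t+\tau X-80\tau Z,\qquad\tilde H=U_{t+1}h_t+J_{t+1}(a_t^2).$$
By (10), $|H_t|\le9c$ and $|\tilde H|\le9\tau\sqrt Y\le9c$. Since $\mu_{t+1}a_t^2=2Y-Z$, (9) gives
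$$\mathbb E_t\tilde H-H_t\le\mathbb E_t\big[\pi h_t-h_t(z_{t+1})+60\tau(Z-X)-20\tau(2Y-Z-X)\big]+2\epsilon(\alpha+60\tau\alpha^2).$$
Therefore
$$\mathbb E_t[\Delta_t+\tilde H]\le H_t-39\tau\,\mathbb E_tW+2.2\,\epsilon\alpha.\tag{11}$$
This negative drift absorbs the two errors below.

**Second order error.** We have $|\Delta_t|\le(1+c)\sqrt X+(1+80c)\sqrt Z$. Hence $\Delta_t^2\le4W$ and $|\Delta_t|\le3c$. It follows that
$$e^{\Delta_t}(1+\tilde H)\le1+\Delta_t+\tilde H+\Delta_t^2+1.01|\Delta_t||\tilde H|\le1+\Delta_t+\tilde H+23\tau W.$$

**Error from the motion.** Write $m=m_{t+1}$. Since $|a_{t+1}^2-a_t^2|\le\alpha m(a_t+a_{t+1})$, (10) gives
$$|H_{t+1}-\tilde H|\le9\tau m\,\|a_t+a_{t+1}\|_{t+1}.$$
If $m\le\sqrt X$, this is at most $9\tau\sqrt X(2\sqrt Y+\alpha\sqrt X)\le9(1+c)\tau W$. Then $e^{\Delta_t}|H_{t+1}-\tilde H|\le10\tau W$.

If $m>\sqrt X$, then $j_{t+1}=m$ and the bound is at most $18cm$. Then $1+H_{t+1}\le(1+\tilde H)e^{j_{t+1}}$.

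In both cases,
$$e^{\Delta_t-j_{t+1}}(1+H_{t+1})\le1+\Delta_t+\tilde H+33\tau W.$$
By (11), the conditional expectation of the right side is at most $1+H_t+2.2\epsilon\alpha\le(1+H_t)e^{3\epsilon\alpha}$. Thus
$$(1+H_k)\exp\Big(\sum_{t<k}(\Delta_t-j_{t+1}-3\epsilon\alpha)\Big)$$
is a positive supermartingale with initial value at most $1+9c$. By Ville's inequality, with probability at least $1-\delta$ the exponent never exceeds $\log\frac{1+9c}{(1-9c)\delta}\le L$. $\square$

**Lemma 14.** *Under the hypotheses of Theorem 8(b), let $K=Mn^{1/q}$. Then $\|S_K\|_{L^q}\le2q(1+A_q)M\tau n^{1/q}$, where $A_q=1+2/(1-2^{1/q-1})$.*

*Proof.* Let $f=Q\mathbf 1\{Q>K\}$ and $N=\lceil n\rceil\le2n$. For $i\le N$, put
$$B_i=\sum_{t=(i-1)\tau+1}^{i\tau}f(z_t),\qquad\Sigma_i=B_1+\dots+B_i,\qquad V_i=\mathbb E_{i\tau}[B_i+\dots+B_N].$$
Following Garsia [9], we write
$$\Sigma_N^q\le q\sum_iB_i\Sigma_i^{q-1}=q\sum_i\big(\Sigma_i^{q-1}-\Sigma_{i-1}^{q-1}\big)(B_i+\dots+B_N).$$
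Conditioning the $i$-th term on $\mathcal F_{i\tau}$ gives $\mathbb E\Sigma_N^q\le q\,\mathbb E[\Sigma_N^{q-1}\max_iV_i]$. Since $S_K\le\Sigma_N$ and $\Sigma_N\in L^q$, Hölder's inequality gives $\|S_K\|_{L^q}\le q\|\max_iV_i\|_{L^q}$.

Next, $V_i\le N\tau b+W_i$, where $W_i=B_i+\sum_{k\ge1}|(P_{i\tau}^{i\tau+k}-\pi)f|$. For any law $P$, Hölder's inequality gives
$$|(P-\pi)f|\le\big(2\,\mathrm{TV}(P,\pi)\big)^{1-1/q}(Pf^q+\pi f^q)^{1/q}.$$
So the $k$-th summand has $L^q$ norm at most $2M\,2^{-(1-1/q)\lfloor k/\tau\rfloor}$, and $\|W_i\|_{L^q}\le A_qM\tau$. Finally, $N\tau b\le2M\tau n^{1/q}$ and $\|\max_iW_i\|_{L^q}\le N^{1/q}A_qM\tau$. $\square$

## B Missing Proofs

*Proof of Proposition 5.* Use the Euclidean setup with orthonormal basis $e_0,\dots,e_m$, and let $w_0=\sqrt m\,e_0$. A sample equals:

- $(e_i,1)$ with probability $1/T$, for each $1\le i\le m$;
- $(m^{-1/2}\sum_{i=1}^me_i,\,0)$ with probability $m/T$;
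- $(0,0)$ otherwise.

The stated parameters are immediate. Consider the event that each $(e_i,1)$ appears exactly once, by time $T/2$, and that all other samples are $(0,0)$. Its probability is at least $(T/4)^mT^{-m}(1-2m/T)^T\ge64^{-m}$.

On this event, coordinates $1,\dots,m$ of $w_t$ equal $1/2$ for $t\ge T/2$. The second kind of sample then has loss $m/8$, so $\mathcal R(w_t)\ge m^2/(8T)$ for half of the iterates. $\square$

*Proof of Theorem 10.* **The loss.** Let $\tilde\ell$ interpolate $a\mapsto a^2$ linearly between the points $\pm3^i$, $i\in\mathbb Z$, with $\tilde\ell(0)=0$. It is convex and even, and
$$\tilde\ell(3a)=9\tilde\ell(a),\qquad\tilde\ell(a)\ge a^2,\qquad|\tilde\ell'(a)|\le4|a|.$$
So $\ell(y,\hat y)=\tilde\ell(y-\hat y)$ has the stated constants. The values of $\tilde\ell$ at $1,2,3$ are $1,5,9$.

**Two distributions.** Let $\Gamma_1=\Phi(s)$ and $\Gamma_2=\Gamma-\Gamma_1$. Define an interval $I$ and a function $\beta$, equal to zero off $I$, as follows.

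- If $\Gamma_1\ge\Gamma_2$, let $I=(0,s/32]$ and $\beta=1$ on $I$. Then $\int\varphi\beta\ge\Gamma_1/32$, by concavity of $\Phi$.
- Otherwise $p=u_\nu>s$. Let $I=(s,p]$ and $\beta=s\varphi/(6\Gamma_2)$ on $I$. Then $\beta\le\Gamma_1/(6\Gamma_2)$, $\int\beta^2=s/36$ and $\int\varphi\beta=\Gamma_2/6$.

In both cases $0\le\beta\le1$, $\int\beta^2\le s/32$ and $\int\varphi\beta\ge\Gamma/64$.

For $u\in I$, let $x(u)$ be the largest number $3^i$, $i\in\mathbb Z$, with $5x(u)^2\le\varphi(u)$. Let $x(u)=0$ elsewhere. To sample from $\pi_\pm$, draw $u$ uniformly, draw a sign $\xi$ with mean $\pm\beta(u)$, and output $(x(u),2\xi x(u))$. Then $Q\le\varphi(u)$, so both laws have profile $\varphi$. Their risks are
$$\mathcal R_\pm(w)=\int_0^1x^2\Big(\frac{1\pm\beta}2\,\tilde\ell(2-w)+\frac{1\mp\beta}2\,\tilde\ell(2+w)\Big)du,$$
and each has a minimizer in $[-2,2]$. In the first case $\mathcal R_\pm(\pm2)=0$. In the second, $\mathcal R_\pm(0)=5\int x^2\le\Phi(u_\nu)\le\nu$.

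Put $V=\int x^2\beta$. Since $x^2\ge\varphi/45$ on $I$, we have $4V\ge\Gamma/720$. By convexity, $\mathcal R_+(w)+\mathcal R_-(w)\ge10\int x^2$, whereas $\mathcal R_\pm(\pm1)=5\int x^2-4V$. Hence
$$\mathcal E_+(w)+\mathcal E_-(w)\ge8V\qquad\text{for all }w.\tag{12}$$

**Testing.** Reveal to the estimator the times of the fresh draws and the pair $(u,\xi)$ of each. These times have the same law under both hypotheses. Their number has mean at most $2n$, so it is at most $4n$ with probability at least $1/2$.

One fresh draw has Hellinger affinity $\int\sqrt{1-\beta^2}\ge1-s/32\ge e^{-s/16}$, and affinities multiply over independent draws. Le Cam's inequality [20, Section 2.4] states that $\int\min\{dP,dP'\}\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$. Applying it conditionally on the times, and using (12),
$$\Pr\nolimits_+[\mathcal E_+(\hat w)\ge4V]+\Pr\nolimits_-[\mathcal E_-(\hat w)\ge4V]\ge\tfrac14e^{-8ns/16}=\tfrac14\sqrt{\delta/2}>4\delta.$$
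One of the two probabilities therefore exceeds $2\delta$. $\square$

*Proof of Corollary 11.* For Theorem 6, the claim is Theorem 10. For the other two, it suffices to find a profile in the class with large enough $\Gamma$. For every $u\in[s,p]$,
$$\Gamma\ge\varphi(u)\big(s+\sqrt{s(u-s)}\big)\ge\varphi(u)\sqrt{su}.\tag{13}$$

For polynomial tails, let $u=s$ if $q\le2$, and $u=\max\{s,\bar\nu^{q/(q-1)}\}$ otherwise. Take $\varphi=\frac M2u^{-1/q}$ on $(0,u]$ and $\varphi=1$ afterwards. Then $\int\varphi^q\le M^q$. Also $u\le p$, because either $u=s$ or $\Phi(u)=M\bar\nu/2\le\nu$. By (13), $\Gamma\ge\frac M4(\bar\nu^\kappa\sqrt s+s^{1-1/q})$.

For sub-Gaussian tails, take $\varphi(u)=\frac M4\log(e/u)$. Then $\int e^{\varphi/M}\le2$ and $\Phi(u)=\frac M4u\log(e^2/u)\le2u\varphi(u)$. The bound $\Gamma\ge\Phi(s)$ gives the first term of Theorem 7. The number $a=2\Phi(p)/M$ lies in $[\max\{p,\bar\nu\},1]$, so (13) gives the second term:
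$$\Gamma^2\ge\frac s2\varphi(p)\Phi(p)\ge\frac{sM^2}{16}\,a\log\frac ea\ge\frac{sM^2}{16}\,\bar\nu\log\frac e{\bar\nu}.\qquad\square$$

*Proof of Theorem 12.* Put $\zeta=100\delta/n$, $A=n\omega/100$ and $\mu=\min\{1,1/(2\eta T)\}$. Then $\zeta A^q\le1$ and $n\zeta\le0.1$.

**Small steps.** If $\eta\tau A<3$, then $\mu\ge\omega/600$. Let every sample be $x=y=\sqrt\mu$. Then $\mathcal R^*=0$ and $|w_t-1|\ge(1-\frac1{2T})^T\ge\frac12$. So $\mathcal E(w_t)\ge\mu/8$ for all $t\le T$.

**Large steps.** If $\eta\tau A\ge3$, then $\mu=1/(2\eta T)$. Let $\pi$ put mass $1-\zeta$ on $(\sqrt\mu,0)$, and mass $\zeta/2$ on each of the two outliers $((2\eta\tau)^{-1/2},\pm\sqrt A)$. Then $\pi Q^q\le1+\zeta A^q\le2$. The minimizer is $0$, and
$$\mathcal R^*=\zeta A/2\le(\delta/n)^{1-1/q},\qquad\mathcal E(w)\ge\mu w^2/4.$$

For $1\le i\le T/4$, consider the event that:

- a fresh outlier is drawn at time $i$;
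- there is no fresh draw in the next $\lceil\tau/2\rceil-1$ steps;
- no other fresh outlier is drawn up to time $T$.

Its probability is at least $\frac\zeta\tau\cdot\frac12\cdot(1-\zeta-n\zeta)\ge0.4\zeta/\tau$. These events are disjoint and there are at least $T/8$ of them. Their union therefore has probability at least $5\delta$.

Work on this union, and assume by symmetry that the outlier has a positive label. Put $a=\sqrt{2\eta\tau A}$. An outlier maps $w$ to $w+(a-w)/(2\tau)$, and an ordinary sample maps $w$ to $(1-\frac1{2T})w$. The iterates stay in $[0,a]$, and they reach at least $(1-e^{-1/4})a\ge a/5$ by time $T/2$. After that, outliers do not decrease them, and all ordinary steps together at most halve them. So at least half of the iterates satisfy $w_t\ge a/10$, and for these
$$\mathcal E(w_t)\ge\frac{\mu a^2}{400}=\frac A{400n}=\frac\omega{40000}.$$

**Exact realizability.** If $\tau=1$ and $\eta A\ge3$, take instead $x=y=\sqrt A$ with probability $\zeta$, and $x=y=\sqrt\mu$ otherwise. Then $\mathcal R^*=0$ and $\pi Q^q\le2$. On the same event, the single outlier multiplies $w-1$ by $1-\eta A$. All later iterates satisfy $|w_t-1|\ge(\eta A-1)/2\ge\eta A/3$. Hence $\mathcal E(w_t)\ge\mu\eta^2A^2/36\ge A/(24T)=\omega/2400$ for at least half of the iterates. $\square$
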